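# Comparison Graphs: a Short Proof of the Structural Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformity tester receives samples from an unknown distribution over $[n]$ and decides whether the distribution is uniform or $\epsilon$-far from uniform in $\ell_1$. Meir (ITCS 2021) studied testers that place the samples on the vertices of a *comparison graph* and count collisions along its edges. His structural theorem says that such a tester is correct if the graph has enough edges and few enough 2-paths.

We give a short proof of this theorem, with the same constants. The main step bounds the covariance of two overlapping comparisons in one line, using only the collision probability. Chebyshev's inequality then handles all far distributions at once, with no third-moment calculation, no case analysis and no calculus. The proof covers every $\epsilon$, whereas the original argument uses $\epsilon\le 1$.

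## 1 Introduction

Distribution testing [BFRSW00] asks how many samples are needed to tell whether an unknown distribution has a given property or is far from having it.

**Uniformity testing.** For the property of being uniform over $[n]$, the answer is $\Theta(\sqrt n/\epsilon^2)$ [Pan08, CDVV14]. The oldest tester, due to Goldreich and Ron [GR00], counts *collisions*, that is, pairs of equal samples. Diakonikolas, Gouleakis, Peebles and Price [DGPP16] proved that it attains this bound.

**Comparison graphs.** A tester with limited memory or communication may be unable to compare every pair of samples. Meir [Mei21] records the pairs that it does compare as the edges of a graph. His structural theorem (Theorem 3 below) gives three conditions on the graph that make the tester correct. From it he derives testers for the simultaneous, streaming and CONGEST models.

### 1.1 Results and Technique

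We reprove the structural theorem. Like the original proof, ours bounds the variance of the collision count and applies Chebyshev's inequality. The saving comes from the treatment of two comparisons that share a sample.

For a distribution $P$, the covariance of two such comparisons is $\gamma-\mu^2$, where $\mu=\sum_i P_i^2$ and $\gamma=\sum_i P_i^3$. Near the uniform distribution these two terms almost cancel, and a proof has to capture the cancellation. In [Mei21] this is done by expanding both terms around the uniform distribution and comparing $\ell_3$ and $\ell_2$ norms. The far distributions are also divided into two families, according to which part of the variance is larger. Each family has its own lemma, and one of the two requires an optimization by differentiation.

We instead view the covariance as the variance of $P_X$, where $X$ is the shared sample. A variance is at most the mean squared distance from any constant, and we choose the constant $1/n$. This captures the cancellation without expanding anything, and $\gamma$ never enters the proof. In the resulting error bound, the contribution of the edges and that of the 2-paths are $x^2/16$ and $x/16$ for the *same* number $x$. It remains only to check that $x^2+x\le4$.

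### 1.2 Related Work

The closest work is Meir's proof, which extends the analysis of [DGPP16] from the clique to general graphs. For the clique there are also expositions by Goldreich [Gol17] and Canonne [Can22]. Canonne's already adds the two parts of the variance instead of splitting into cases, but it retains the cubic expansion.

The tools we use are standard. Writing the covariance of overlapping terms as the variance of a conditional mean goes back to Hoeffding [Hoe48]. For collisions, the identity $\gamma-\mu^2=\operatorname{Var}[P_X]$ is noted, for example, by Adar [Ada26]. Weighted sums of squares like the one in (2) below are bounded in a similar way in $\ell_2$ closeness testing; see [CDVV14] and [DGPP16, Section 3]. Lemma 5 uses the usual reduction to two cells, which underlies the sharp inequalities between $\chi^2$-divergence and $\ell_1$ distance [RW09].

Our contribution is to combine these tools into a short proof for all graphs and all $\epsilon$. No result from these papers is assumed.

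## 2 Preliminaries

Let $U_n$ be the uniform distribution over $[n]=\{1,\dots,n\}$. A distribution $P=(P_1,\dots,P_n)$ is *$\epsilon$-far* if $\sum_i|P_i-1/n|\ge\epsilon$. An *$\epsilon$-uniformity tester* answers YES on $U_n$ and NO on each $\epsilon$-far distribution, in both cases with probability at least $3/4$.

The next two definitions follow [Mei21].

**Definition 1 (Comparison graph).** A comparison graph is a finite simple graph $G=(V,E)$. Each vertex $v$ receives an independent sample $S(v)\sim P$. For an edge $e=uv$, let $\mathbf 1_e$ be the indicator of $S(u)=S(v)$. Let $c(G)$ be the number of directed 2-paths, that is, of ordered pairs of distinct edges with a common vertex.

**Definition 2 (Collision-based tester).** For $\tau\in[0,1]$, the algorithm $(G,\tau)$ computes
$$Z=\sum_{e\in E}\mathbf 1_e,\qquad T=|E|\cdot\frac{1+\tau\epsilon^2}{n}.$$
It answers YES exactly when $Z<T$.

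We measure the non-uniformity of $P$ by its $\chi^2$-divergence $\alpha$ from $U_n$. Since $\sum_iP_i=1$, this determines the collision probability $\mu$:
$$\alpha:=n\sum_i\Big(P_i-\frac1n\Big)^2,\qquad \mu:=\sum_iP_i^2=\frac{1+\alpha}{n}.\tag{1}$$

## 3 Results

**Theorem 3 (Structural theorem [Mei21]).** *Let $n\ge1$, $\epsilon>0$ and $0<\tau<1$. The algorithm $(G,\tau)$ is an $\epsilon$-uniformity tester over $[n]$ whenever*

1. $\displaystyle |E|\ge\frac{4n}{\tau^2\epsilon^4}$,
2. $\displaystyle |E|\ge\frac{16n}{(1-\tau)^2\epsilon^4}$, *and*
3. $\displaystyle \frac{c(G)}{|E|^2}\le\frac{(1-\tau)^2\epsilon^2}{16\sqrt n}$.

Nothing is lost by omitting $\tau=0$ and $\tau=1$, since Conditions 1 and 2 exclude these values.

## 4 Proof of the Structural Theorem

We begin with the mean and variance of the collision count.

**Lemma 4.** *For every $G$ and $P$,*
$$\mathbb E[Z]=|E|\,\frac{1+\alpha}{n},\qquad \operatorname{Var}[Z]\le |E|\,\frac{1+\alpha}{n}+c(G)\,\frac{\alpha\sqrt{1+\alpha}}{n^{3/2}}.$$

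*Proof.* Each $\mathbf 1_e$ has mean $\mu$ and variance at most $\mu$. Disjoint edges have independent indicators.

Consider a 2-path $uv,vw$. Given $S(v)=i$, its two indicators are independent, each with mean $P_i$. Hence
$$\operatorname{Cov}[\mathbf 1_{uv},\mathbf 1_{vw}]=\operatorname{Var}[P_{S(v)}]\le\sum_iP_i\Big(P_i-\frac1n\Big)^2\le\sqrt\mu\cdot\frac\alpha n.\tag{2}$$
The first inequality is $\operatorname{Var}[Y]\le\mathbb E[(Y-1/n)^2]$, and the second uses $P_i\le\sqrt\mu$. Summing the covariances over all ordered pairs of edges and substituting (1) gives the claim. ∎

We also need one numerical fact, which does not involve the graph.

**Lemma 5.** *If $P$ is $\epsilon$-far, then $\alpha\ge\epsilon^2$, and the number $x:=\epsilon^2\sqrt{1+\alpha}\,/\alpha$ satisfies $x^2+x\le4$.*

For $\epsilon\le1$, the range covered by the original argument, this is immediate: Cauchy–Schwarz gives $\alpha\ge\epsilon^2$, so $x^2=\epsilon^4/\alpha^2+\epsilon^4/\alpha\le1+\epsilon^2\le2$. The following proof works for every $\epsilon$.

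*Proof.* Let $L=\{i:P_i<1/n\}$ and $s=|L|/n$, so that $0<s<1$. The deviations $P_i-1/n$ sum to zero. Their absolute values therefore sum to at least $\epsilon/2$ on $L$, and likewise on its complement. On $L$ each absolute value is at most $1/n$, so $\epsilon\le2s$. Cauchy–Schwarz on each of the two parts gives
$$\alpha\ge\frac{(\epsilon/2)^2}{s}+\frac{(\epsilon/2)^2}{1-s}=\frac{\epsilon^2}{4s(1-s)}\ge\epsilon^2 .$$
Consequently,
$$x^2=\frac{\epsilon^2}{\alpha}\Big(\frac{\epsilon^2}{\alpha}+\epsilon^2\Big)\le4s(1-s)\big(4s(1-s)+4s^2\big)=16s^2(1-s)\le\frac{64}{27},$$
where the last step is AM–GM applied to $s/2,\ s/2,\ 1-s$. Thus $x^2<2.4$ and $x<1.6$. ∎

*Proof of Theorem 3.* If $P=U_n$, then $\alpha=0$. Lemma 4 gives $T-\mathbb E[Z]=|E|\tau\epsilon^2/n$ and $\operatorname{Var}[Z]\le|E|/n$. By Chebyshev's inequality and Condition 1,
$$\Pr[Z\ge T]\le\frac{n}{|E|\,\tau^2\epsilon^4}\le\frac14 .$$

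If $P$ is $\epsilon$-far, then $\alpha\ge\epsilon^2$, so
$$\mathbb E[Z]-T=|E|\,\frac{\alpha-\tau\epsilon^2}{n}\ge|E|\,\frac{(1-\tau)\alpha}{n}>0 .$$
We apply Chebyshev's inequality with Lemma 4, then Conditions 2 and 3, and finally Lemma 5:
$$\Pr[Z<T]\le\frac{n}{|E|(1-\tau)^2}\cdot\frac{1+\alpha}{\alpha^2}+\frac{c(G)\sqrt n}{|E|^2(1-\tau)^2}\cdot\frac{\sqrt{1+\alpha}}{\alpha}\le\frac{x^2+x}{16}\le\frac14 .\qquad∎$$

## 5 Discussion

**The range of $\epsilon$.** The $\ell_1$ distance from uniform can approach $2$, and the theorem is stated in [Mei21] without a restriction on $\epsilon$. The proof there uses $1+\epsilon^2\le2$ for one family of far distributions and $\epsilon^2\le\epsilon$ for the other. Our proof shows that the stated constants remain valid for $\epsilon>1$. There is little room to spare in Lemma 5: the value $x^2=64/27$ is attained when $\epsilon=4/3$ and $P$ is uniform on a third of the domain.

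**The $\ell_2$ guarantee.** For $\epsilon\le1$, the proof needs farness only through $\alpha\ge\epsilon^2$. In that range it therefore also shows that the tester rejects, with probability at least $3/4$, every $P$ with $\|P-U_n\|_2^2\ge\epsilon^2/n$. This is the form of soundness proved for the clique in [DGPP16].

## References

- **[Ada26]** T. Adar. Instance-optimal estimation of $L_2$-norm. arXiv:2602.21937, 2026.
- **[BFRSW00]** T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith and P. White. Testing that distributions are close. *FOCS*, 2000.
- **[Can22]** C. L. Canonne. Topics and techniques in distribution testing. *Foundations and Trends in Communications and Information Theory* 19(6), 2022.
- **[CDVV14]** S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.
- **[DGPP16]** I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Collision-based testers are optimal for uniformity and closeness. arXiv:1611.03579, 2016.
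- **[Gol17]** O. Goldreich. On the optimal analysis of the collision probability tester (an exposition). 2017, revised 2019.
- **[GR00]** O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
- **[Hoe48]** W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19(3), 1948.
- **[Mei21]** U. Meir. Comparison graphs: a unified method for uniformity testing. *ITCS*, 2021. arXiv:2012.01882.
- **[Pan08]** L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54(10), 2008.
- **[RW09]** M. D. Reid and R. C. Williamson. Generalised Pinsker inequalities. *COLT*, 2009. arXiv:0906.1244.
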